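# Learning Causal Ancestry at Any Depth from Polynomial Interactions with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of variables are the simplest higher-order causal mechanisms. They escape the standard identifiability criteria for additive noise models, and their moments can grow doubly exponentially with the depth of the graph. We study acyclic models on $d$ variables whose mechanisms are polynomials of fixed degree $K$. We assume a known margin $\beta$: every parent occurs in a nonlinear monomial, and every nonzero nonlinear coefficient has size at least $\beta$. Depth, in-degree and coefficients have no upper bound.

Under known two-sided tail bounds on the noise, which allow arbitrarily dependent additive hidden confounders, linear programming recovers all ancestor relations from $O(d^K)$ samples for fixed $\beta$. For Gaussian noise with covariance eigenvalues in a known range $[1/\kappa,\kappa]$, a second algorithm is also polynomial in $\kappa/\beta$ and learns the distribution in total variation. Lower bounds show that the order $d^K$ is necessary, and that the cost of a small margin is $\beta^{-4}$ up to logarithms for Gaussian noise but $\exp(\Theta(\beta^{-2}))$ for dependent noise with Gaussian-type tails. When $\kappa/\beta$ may be exponentially large, proper learning is NP-hard even for $K=2$.

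## 1 Introduction

Causal discovery asks which variables influence which, given only observations. Methods built on conditional independence determine the answer up to Markov equivalence (Spirtes et al., 2001). Functional assumptions go further. With additive Gaussian noise, the graph is identifiable when each mechanism is nonlinear in each argument separately (Hoyer et al., 2008; Peters et al., 2014). The causal additive model adds the assumption that parents do not interact (Bühlmann et al., 2014), and Rothenhäusler et al. (2018) describe its equivalence classes when some edges are linear.

Enouen et al. (2025) restore interactions and record them in a directed acyclic hypergraph (HDAG). Their Corollary 1 leaves multilinear mechanisms undecided, and their interaction experiments use exactly those mechanisms, with Gaussian noise. On three-way products, no method they tried does better than the empty graph. This leads them to doubt that systems with higher-order interactions can be learned in practice.

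The finite-sample theory we know of does not settle the matter. The polynomial-time method of Gao et al. (2020) needs equal or suitably ordered noise variances. The bounds of Zhu et al. (2023) for score matching (Rolland et al., 2022) need curvature in each parent separately, which $x_1x_2$ lacks. Deng et al. (2026) treat generalized linear mechanisms, and Dong et al. (2026) develop acyclicity constraints for fitting hypergraphs. Under hidden confounding, Li et al. (2024) treat correlated Gaussian errors with mechanisms of sublinear growth, which excludes polynomials. Gnecco et al. (2021) obtain causal orders from tails in linear models with heavy-tailed noise.

In this work we show that polynomial interactions can be learned at a sample cost that does not depend on depth. The margin is a lower bound on the model's own coefficients, and no faithfulness condition is used. Our contributions are as follows.

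1. Under two-sided tail bounds, we identify the nonlinear part of the reduced form of every polynomial model, allowing hidden confounding (Theorem 1).
2. With these tail bounds and a fixed margin, we recover all ancestor relations from $O(d^K)$ samples (Theorem 2).
3. With a margin and Gaussian noise of bounded conditioning, we recover ancestry and the distribution at a cost polynomial in all parameters except $K$ (Theorem 3). For independent noise, either of two further conditions gives the exact HDAG (Theorem 4).
4. We prove statistical lower bounds in $d$ and $\beta$, and a computational lower bound for exponentially large $\kappa/\beta$ (Theorems 5 and 6).

The outer loops of our algorithms are the familiar forward search (Gao et al., 2020) and sink removal (Peters et al., 2014). The new ingredients are the tests inside them. Their power is controlled by one leading coefficient, and the analysis uses no moment of the observed variables. We also draw on the small-ball method (Mendelson, 2015), noise-contrastive estimation (Gutmann and Hyvärinen, 2010), offset complexities (Liang et al., 2015), and the leave-one-out treatment of leverage (Forster and Warmuth, 2002).

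## 2 Polynomial Hypergraph Models

### 2.1 Mechanisms

**Definition 1.** *Polynomial Model.* A polynomial model of degree $K\ge2$ is a system

$$X_j=f_j(X_{\mathrm{Pa}(j)})+Z_j,\qquad j\in[d],$$

where $f_j$ is a real polynomial of degree at most $K$, the parents $\mathrm{Pa}(j)$ are the variables occurring in it, and the parent graph is acyclic. The coordinates of $Z$ may be dependent. In the HDAG, $S$ is a hyperparent of $j$ if some monomial of $f_j$ contains all variables of $S$.

We write $F(x)=x-f(x)$, so that $F(X)=Z$. The map $F$ has Jacobian determinant one and, by substitution, a polynomial inverse. A set of vertices is *ancestral* if it contains the parents of its members. A monomial is *nonlinear* if its total degree is at least two.

**Definition 2.** *Margin.* A model is *curved* if every parent of every $j$ occurs in a nonlinear monomial of $f_j$. It has *margin* $\beta\in(0,1]$ if it is curved and all nonzero coefficients of nonlinear monomials have absolute value at least $\beta$.

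For example, $f_3=cx_1+c'x_2+\beta x_1x_2$ is allowed for all real $c,c'$.

**Definition 3.** *Reduced Form.* Write $f(x)=c+\Lambda x+h(x)$, where $h$ contains only nonlinear monomials, and put $H=(I-\Lambda)^{-1}h$. The reduced form is

$$X=H(X)+(I-\Lambda)^{-1}(c+Z).$$

Each $H_j$ involves only ancestors of $j$, so the reduced form is itself a curved model. Our algorithms apply to a model with purely linear edges whenever its reduced form meets their assumptions, and they then recover the ancestry of $H$.

### 2.2 Noise

**Definition 4.** *Balanced Noise.* Let $\kappa\ge1$ and $0<b<2a$. The noise is $(a,b,\kappa)$-*balanced* if, for every $j$, every $t\geq 0$ and every Borel set $I$ of finite Lebesgue measure $|I|$,

$$\mathbb P(|Z_j|>t)\le \kappa e^{-t^a/\kappa},\tag{N1}$$

$$\mathbb P(Z_j\notin I\mid Z_{-j})\ge \kappa^{-1}e^{-\kappa|I|^b}.\tag{N2}$$

The main example is $Z_j=\varepsilon_j+W_j$, with i.i.d. private noises $\varepsilon_j$ and an independent hidden vector $W$. Gaussian $\varepsilon_j$ and sub-Gaussian $W_j$ give $a=b=2$. Laplace, logistic or exponential $\varepsilon_j$ and sub-exponential $W_j$ give $a=b=1$. The dependence among the $W_j$ is unrestricted. Bounded noise is not covered.

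**Definition 5.** *Gaussian Noise.* The noise is $\kappa$-*Gaussian* if $Z\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Such noise is balanced with $a=b=2$ and a possibly larger constant.

Algorithms receive i.i.d. samples and the constants in their assumptions. The degree $K$ is fixed, and $D=\binom{d+K}{K}=O(d^K)$. In the upper bounds, samples are exact reals. *Efficient* means polynomially many arithmetic operations, Gaussian draws, and linear or convex quadratic programs of polynomial size, measured in $d$ and the sample size.

## 3 Structure Identifiability

### 3.1 Confounded Models

A nonlinear polynomial in balanced noise has heavier tails than (N1) permits. The distribution therefore reveals which polynomials in $X$ are affine in the noise.

**Theorem 1.** Suppose two polynomial models, of any degrees, have balanced noise with the same exponents $(a,b)$ and generate the same distribution. Then they have the same $H$. Moreover:

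1. If both are curved, they have the same ancestor relation.
2. If neither has linear terms, or if both are curved with independent noise coordinates, their mechanisms agree up to additive constants. In particular, their HDAGs agree.

**Remark 1.** The condition $b<2a$ cannot be relaxed to $b\le2a$. Consider the density proportional to $\exp(-2x_1^2-|x_2-x_1^2|)$. It arises from $X_2=X_1^2+Z_2$ with independent Gaussian and Laplace noise. It also arises from the empty graph with $Z=X$. Both noises satisfy (N1) and (N2) with $(a,b)=(1,2)$. For the second, note that the conditional density of $X_1$ given $X_2$ is at least $e^{-3x_1^2}/\sqrt\pi$.

### 3.2 Gaussian Models

**Corollary 1.** Let $P$ come from a polynomial model with nondegenerate Gaussian noise. An order of the variables is topological for some polynomial model of $P$ with independent Gaussian noise if and only if it is topological for $H$.

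**Remark 2.** This resolves the multilinear case left by Enouen et al. (2025), within polynomial models. Among models with independent Gaussian noise in which every parent takes part in a product, the whole HDAG is identifiable, with no exceptional parameter values.

Proofs of all theorems and of the corollary are given in Appendix A.

## 4 Algorithms

### 4.1 Forward Search under Confounding

For an ancestral set $A$ and $j\notin A$, we want to decide whether $\mathrm{Pa}(j)\subseteq A$. We solve the linear program

$$\mathcal L(j,A)=\min_{\deg g\le K}\ \frac1n\sum_{\nu=1}^n\big(|X_j^\nu-g(X_A^\nu)|-T\big)_+$$

and call $j$ *ready* if $\mathcal L(j,A)\le\rho/5$. The constants $T$ and $\rho$ are specified in Appendix A.3.

For each $i$, start from $A=\emptyset$ and keep adding ready vertices other than $i$. The vertices that are never added are reported as $i$ and its descendants.

**Theorem 2.** Consider models of degree $K$ with margin $\beta$ and $(a,b,\kappa)$-balanced noise. Forward search is efficient and recovers the ancestor relation with probability at least $0.9$ from

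$$n=d^K\exp\!\big(C\beta^{-ab/(2a-b)}\big)$$

samples, where $C$ depends only on $K,a,b,\kappa$. If there are no linear terms and all nonlinear coefficients are integer multiples of $\beta$, the mechanisms can also be recovered efficiently and exactly, up to constants, within the same bound.

### 4.2 Backward Search under Gaussian Noise

Forward search relies on rare events. For Gaussian noise, we can use typical samples to decide whether $i$ is a sink of an ancestral set $A$. Write $Y=X_{A\setminus i}$.

**Step 1: Regression.** On $n$ samples, regress $X_i$ on the monomials of degree at most $K$ in $Y$. Let $\hat g$ be the fit. Let $\hat s^2$ be the larger of $1/\kappa$ and the usual unbiased variance estimate.

**Step 2: Resampling.** Take $n$ new samples $X^\nu$. Form $\tilde X^\nu$ by replacing $X_i^\nu$ with an independent draw from $N(\hat g(Y^\nu),\hat s^2)$.

**Step 3: Comparison.** With $\psi(z)=1-(1-z)_+^2$, solve the convex quadratic program

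$$S=\sup_{\deg u\le2K}\ \frac1n\sum_{\nu=1}^n\psi\big(u(\tilde X_A^\nu)-u(X_A^\nu)\big).$$

Declare $i$ a sink if $S\le\gamma^2/200$, where

$$\gamma=\frac{\beta^2}{2(4K)^{2K}\kappa^{K+1}}.$$

Each decision is made by majority over $O(\log d)$ independent batches. For each $j$, start from $A=[d]$ and keep deleting sinks other than $j$. The remaining vertices are reported as $j$ and its ancestors.

**Theorem 3.** Consider models of degree $K$ with margin $\beta$ and $\kappa$-Gaussian noise. Backward search is efficient and recovers the ancestor relation with probability at least $0.9$ from

$$O\big(d^{2K-1}\kappa^{2K+2}\beta^{-4}\log^2(2d\kappa/\beta)\big)$$

samples. With $O(d^{K+2}/\epsilon^2)$ further samples, least squares returns, with probability at least $0.8$, a degree-$K$ model with independent Gaussian noise within total variation $\epsilon$ of the truth. The implied constants depend only on $K$.

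### 4.3 Hyperedge Recovery

**Theorem 4.** In Theorem 3, let $\Sigma$ be diagonal. The exact HDAG can be recovered efficiently, with probability at least $0.8$, in either of these cases.

1. All coefficients of nonconstant monomials are integer multiples of $\beta$. The first sample bound of Theorem 3 suffices.
2. For some $B\ge2$, all coefficients have size at most $B$ and $\mathbb P(\|X\|_\infty\le B)\ge1/2$. Then $(dB\kappa/\beta)^{O(1)}$ samples suffice.

**Remark 3.** Some extra condition is needed. Take independent standard noise, sources $X_1,X_2,X_4$, and $X_3=MX_1X_2+Z_3$ with $M\ge1$. The mechanisms

$$f_5=x_3x_4+x_1x_2x_4\qquad\text{and}\qquad f_5=(1+1/M)\,x_3x_4$$

both give margin one, and their HDAGs differ. Their values differ by $X_4Z_3/M$, so the Kullback–Leibler divergence is only $1/(2M^2)$.

## 5 Lower Bounds

**Theorem 5.** Recovering the ancestor relation with probability $0.9$, uniformly over models with margin $\beta$, requires:

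1. more than $\binom{d-2+K}{K}$ samples for $d\ge3$, even with independent standard Gaussian noise and $\beta=1$;
2. $\Omega(\beta^{-4})$ samples with the same noise, even for multilinear models with $d=3$;
3. $\exp(\Omega(\beta^{-2}))$ samples as $\beta\to0$ with $(2,2,\kappa_0)$-balanced noise, even for $d=2$, where $\kappa_0$ is an absolute constant.

For $a=b=2$, parts 1 and 3 match the dependence of Theorem 2 on $d$ and on $\beta$ separately. Part 2 matches the power of $\beta$ in Theorem 3.

Learning a Gaussian polynomial model in total variation takes only $O(d^{2K}/\epsilon^2)$ samples, whatever $\beta$ and $\kappa$ are. Indeed, comparing two such densities is a polynomial inequality of degree $2K$, so the minimum distance estimator applies (Devroye and Lugosi, 2001). For this task the obstacle is computational.

**Theorem 6.** There is an absolute $\epsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm does the following in $\mathrm{poly}(d,\log(\kappa/\beta))$ bit operations. Given samples from any degree-two model with margin $\beta$ and $\kappa$-Gaussian noise, it returns with probability $2/3$ a degree-two Gaussian model within total variation $\epsilon_0$.

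## 6 Conclusion

With a coefficient margin and balanced noise, neither depth, in-degree nor additive hidden confounding prevents efficient recovery of ancestry in polynomial models. The cost lies in the degree and in the weakest interaction. Our constants are large, and we make no claim about performance at benchmark sample sizes.

Three questions remain open: whether $d^{2K-1}$ in Theorem 3 can be lowered to $d^K$, whether independent non-Gaussian noise permits polynomial dependence on $1/\beta$, and whether an improper learner can avoid the hardness in Theorem 6.

## References

- P. Bühlmann, J. Peters, J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 2014.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
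- C. Deng, I. Lee, B. Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Z. Dong, C. Mundo-Levano, W. Qian, D. Lau, G. R. Arce. A framework for directed acyclic hypergraph learning. arXiv:2606.21668, 2026.
- J. Enouen, Y. Zheng, I. Ng, Y. Liu, K. Zhang. Higher-order causal structure learning with additive models. arXiv:2511.03831, 2025.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.
- M. Gao, Y. Ding, B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
- N. Gnecco, N. Meinshausen, J. Peters, S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 2021.
- M. Gutmann, A. Hyvärinen. Noise-contrastive estimation. *AISTATS*, 2010.
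- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
- C. Li, X. Shen, W. Pan. Nonlinear causal discovery with confounders. *JASA*, 2024.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- D. Rothenhäusler, J. Ernest, P. Bühlmann. Causal inference in partially linear structural equation models. *Annals of Statistics*, 2018.
- P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2001.
- Z. Zhu, F. Locatello, V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.

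## Appendix A: Proofs of Theorems

### A.1 Leading Terms

Fix a topological order. Compare monomials by the exponent of the last variable, break ties by the exponent of the previous variable, and so on. This total order is compatible with multiplication. The *leading term* of a polynomial is its largest monomial together with its coefficient.

Let $\theta\geq0$ be a nonincreasing function such that $\mathbb P(Z_j\notin I\mid Z_{-j})\ge\theta(|I|)$ for all $j$ and $I$. By averaging, the same bound holds given any subset of the other coordinates.

**Lemma 1.** If $u$ has leading term $cx^\alpha$, then for every $t>0$,

$$\mathbb P\big(|u(X)|\ge|c|\,t^{|\alpha|}\big)\ge\prod_{k:\alpha_k>0}\theta(2\alpha_kt).$$

*Proof.* A univariate polynomial of degree $m$ with leading coefficient $v$ has absolute value at least $|v|t^m$ at every real point whose distance from the real parts of its roots is at least $t$. The other points have measure at most $2mt$.

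Induct on the number of variables in $u$, the constant case being trivial. Let $x_k$ be the last variable in $u$. Write $u=v\,x_k^m+(\text{lower powers of }x_k)$. Then $m=\alpha_k$, and $v$ is a polynomial in earlier variables with leading term $cx^\alpha/x_k^m$.

Condition on the noises preceding $k$. They determine the variables preceding $k$, and $u(X)$ becomes a polynomial in $Z_k$ whose coefficient of $Z_k^m$ is $v(X)$. Thus $|u(X)|\ge|v(X)|t^m$ with conditional probability at least $\theta(2mt)$. Apply the induction hypothesis to $v$. ∎

The product has at most $\deg u$ factors, regardless of the depth of the graph.

For $\kappa$-Gaussian noise, all conditional variances are at least $1/\kappa$, so we may take $\theta(r)=(1-r\sqrt\kappa/2)_+$. With $t_0=1/(4K\sqrt\kappa)$, Lemma 1 gives

$$\mathbb P\big(|u(X)|\ge|c|\,t_0^{|\alpha|}\big)\ge\tfrac12\qquad\text{whenever }|\alpha|\le2K.\tag{1}$$

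We also use the Vapnik–Chervonenkis bound: over a class of VC dimension $v$, the expected largest deviation of empirical frequencies from probabilities is $O(\sqrt{v/n})$ (Devroye and Lugosi, 2001). The sets $\{|u|\ge r\}$ with $\deg u\le K$ and $r>0$ have VC dimension $O(D)$. Hence:

**(VC)** With probability at least $0.99$, the empirical frequencies of all these sets are within $O(\sqrt{D/n})$ of their probabilities.

### A.2 Proof of Theorem 1 and Corollary 1

Let $F,F'$ be the maps of the two models, and let $u$ be a coordinate of the polynomial map $F'\circ F^{-1}$. Then $u(Z)$ has the law of a coordinate of $Z'$, so it satisfies (N1).

Suppose $\deg u\ge2$. Order the variables so that the last one occurs in a nonlinear monomial of $u$. The leading monomial is then nonlinear. Apply Lemma 1 to the empty graph with noise $Z$, for which every order is topological. For some constants $c,C>0$ and all $t\ge1$,

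$$\mathbb P(|u(Z)|\ge ct^2)\ge C^{-1}e^{-Ct^b}.$$

Since $b<2a$, this contradicts (N1) for large $t$.

Thus $F'=MF+v$ for a constant matrix $M$ and vector $v$. Comparing linear terms gives $I-\Lambda'=M(I-\Lambda)$, and comparing nonlinear terms gives $h'=Mh$. Therefore $H'=H$.

For part 1, we show that a curved model has the same ancestor relation as its $H$. Each $H_j$ involves only ancestors of $j$. Conversely, let $i\to j$ be an edge with no longer directed path from $i$ to $j$. In

$$H_j=h_j+\sum_{k\in\mathrm{Pa}(j)}\Lambda_{jk}H_k,$$

the variable $x_i$ occurs in $h_j$ and in none of the $H_k$. So it occurs in $H_j$. Edges of this kind generate the ancestor relation.

For part 2, if there are no linear terms then $h=H=H'=h'$. In the other case, part 1 gives a common topological order. By independence, $f_j(X)$ and $f'_j(X)$ both equal the conditional mean of $X_j$ given its predecessors, up to constants. So $(f_j-f_j')(X)$ is almost surely constant. By Lemma 1 a nonconstant polynomial of $X$ is unbounded, so $f_j-f'_j$ is constant.

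In the corollary, necessity holds because $H$ is determined by $P$ and $H_j$ involves only ancestors of $j$. For sufficiency, $X-H(X)$ is a nondegenerate Gaussian vector. Regress each of its coordinates on the earlier ones in the given order. This writes each $X_j$ as a polynomial in earlier variables plus an independent Gaussian. ∎

### A.3 Proof of Theorem 2

Let $\theta(r)=\kappa^{-1}e^{-\kappa r^b}$, and set

$$t=C_1\beta^{-a/(2a-b)},\qquad T=\beta t^2/3,\qquad \rho=\theta(2Kt)^K.$$

Then $\log(1/\rho)=O(t^b)$ for $t\geq1$, while $T^a=3^{-a}C_1^{2a-b}t^b$. By (N1), a large enough $C_1=C_1(K,a,b,\kappa)$ ensures $t,T\ge1$ and

$$\mathbb P(|Z_j|>T)\le\rho/2,\qquad \mathbb E(|Z_j|-T)_+^2\le(\rho/20)^2.$$

Take $n\ge C_2D/\rho^2$, which is within the stated bound. Then the deviations in (VC) are at most $\rho/4$. By Chebyshev's inequality, with probability at least $1-d/n\ge0.99$,

$$\frac1n\sum_\nu(|Z_j^\nu|-T)_+\le\rho/10\quad\text{for every }j.\tag{2}$$

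Assume both events. Let $A$ be ancestral and $j\notin A$.

If $\mathrm{Pa}(j)\subseteq A$, choosing $g=f_j$ gives $\mathcal L(j,A)\le\rho/10$ by (2).

Otherwise, choose a topological order listing $A$ first. The last parent $k$ of $j$ lies outside $A$. For any polynomial $g(x_A)$, the last variable of $f_j-g$ is $x_k$, and the terms containing $x_k$ are those of $f_j$. One of them is nonlinear and hence larger than the monomial $x_k$. So the leading term of $f_j-g$ is nonlinear, with a coefficient of size at least $\beta$. Lemma 1 gives

$$\mathbb P(|f_j(X)-g(X_A)|\ge3T)\ge\rho,\qquad\text{so}\qquad \mathbb P(|X_j-g(X_A)|\ge2T)\ge\rho/2.\tag{3}$$

By (VC), for all $g$ simultaneously, at least $\rho n/4$ samples contribute at least $T$ each to the sum. Hence $\mathcal L(j,A)\ge\rho/4$.

Readiness is therefore decided correctly on every ancestral set. The search that excludes $i$ stays within ancestral sets and adds exactly the non-descendants of $i$. In total it uses $O(d^3)$ linear programs.

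For the last assertion, define $T,\rho$ using $\beta/2$ and fix a topological order. Process the nonlinear monomials $x^\alpha$ in the predecessors of $j$ from largest to smallest. At each step the coefficients of all larger monomials are known, the linear ones being zero. Minimize the same loss over polynomials $g$ having those coefficients.

The minimum is at most $\rho/10$, since $f_j$ is feasible. If the coefficient of $x^\alpha$ in $g$ were wrong by at least $\beta/2$, that error would be the leading term of $f_j-g$. Then (3) would force a loss of at least $\rho/4$. Rounding to the nearest multiple of $\beta$ therefore gives the exact coefficient. ∎

### A.4 Proof of Theorem 3

Fix an ancestral set $A$ and $i\in A$. The density of $X_A$ is proportional to $e^{-U}$, where $U=\frac12F_A^\top\Sigma_A^{-1}F_A$ and $\Sigma_A$ is the principal submatrix. Given the outcome of Step 1, define

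$$w(x)=U(x)-\frac{(x_i-\hat g(y))^2}{2\hat s^2},\qquad z=w(\tilde X_A)-w(X_A),\qquad \mathcal D=\mathbb E\min(z^2,1).$$

The polynomial $w$ has degree at most $2K$. The joint density of $(X_i,\tilde X_i,Y)$, divided by its value with $X_i$ and $\tilde X_i$ exchanged, is $e^z$. So, given $Y$ and the unordered pair $\{X_i,\tilde X_i\}$, the value $r=|z|$ is fixed and

$$z=r\text{ with probability }\frac{e^r}{1+e^r},\qquad z=-r\text{ otherwise}.\tag{4}$$

**Lemma 2.** If $i$ has a child in $A$, then $\mathcal D\ge\gamma^2/4$ for every outcome of Step 1.

*Proof.* Write $F_A=G(y)\,x_i^m+(\text{lower powers of }x_i)$, with $G\ne0$ a vector of polynomials. Let $x^\alpha$ be the largest monomial in $G$, and let $v$ be its vector of coefficients.

The monomial $x_i^mx^\alpha$ is nonlinear. This is clear for $m\ge2$. For $m=1$, curvedness makes $G$ nonconstant, so $\alpha\ne0$. Hence $\|v\|\ge\beta$.

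The highest power of $x_i$ in $w$ is $x_i^{2m}$, with coefficient

$$\lambda(y)=\tfrac12G(y)^\top\Sigma_A^{-1}G(y)-\frac{\mathbf 1\{m=1\}}{2\hat s^2}.$$

The leading term of $\lambda$ is $\frac12(v^\top\Sigma_A^{-1}v)\,x^{2\alpha}$. The subtracted constant cannot affect it, because $\alpha\neq0$ when $m=1$. Its coefficient is at least $\beta^2/(2\kappa)$, and $2|\alpha|\le2K-2m$. By (1), with probability at least $1/2$,

$$|\lambda(Y)|\ge\frac{\beta^2}{2\kappa}\,t_0^{2K-2m}.$$

Given $X_A$, the variable $z$ is a polynomial of degree $2m$ in $\tilde X_i$ with leading coefficient $\lambda(Y)$, and $\tilde X_i$ is Gaussian with variance at least $1/\kappa$. The univariate case of (1) gives $|z|\ge|\lambda(Y)|t_0^{2m}$ with conditional probability at least $1/2$. Since $\gamma=\beta^2t_0^{2K}/(2\kappa)\le1$, the claim follows. ∎

**Lemma 3.** If $i$ is a sink of $A$ and $n\ge2D$, then $\mathbb E\mathcal D=O(D/n)$.

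*Proof.* Here $Y$ and $Z_{A\setminus i}=F_{A\setminus i}(Y)$ determine each other. Regressing $Z_i$ on $Z_{A\setminus i}$ shows that $X_i\mid Y\sim N(g(Y),s^2)$, with $\deg g\le K$ and $s^2\ge1/\kappa$. Put

$$e=\frac{\hat g(Y)-g(Y)}{s},\qquad \zeta=\Big|\frac{\hat s^2}{s^2}-1\Big|.$$

The chi-square law of the residual sum of squares gives $\mathbb E\zeta^2\le2/(n-D)$. Truncation at $1/\kappa$ can only reduce $\zeta$.

Let $\Phi$ be the training design, which has full column rank almost surely. Let $\phi$ be the monomial vector of the new point. Given both, $e$ is centered Gaussian with variance $q=\phi^\top(\Phi^\top\Phi)^{-1}\phi$. The leverage of the new point among all $n+1$ points is $q/(1+q)$. These leverages are exchangeable and sum to at most $D$. Hence

$$\mathbb E\min(e^2,1)\le\mathbb E\min(q,1)\le\frac{2D}{n+1}.\tag{5}$$

Suppose $|e|\le1$ and $\zeta\le1/2$. As a function of $\xi=(x_i-g(y))/s$, the polynomial $w$ is quadratic, with quadratic coefficient $O(\zeta)$ and linear coefficient $O(|e|)$. Both the observed and the resampled $\xi$ are Gaussian with bounded mean and variance. So the conditional mean of $z^2$ is $O(e^2+\zeta^2)$.

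In the remaining cases, $\min(z^2,1)\le\min(e^2,1)+4\zeta^2$. Taking expectations proves the lemma. ∎

Only monomials containing $x_i$ matter in Step 3. Their number is at most $D'=\binom{d+2K-1}{2K-1}$, and $D'\ge D$.

**Lemma 4.** Given Step 1, with probability at least $0.9$,

$$\frac{\mathcal D}{40}-O\Big(\frac1n\Big)\le S\le O\Big(\mathcal D+\frac{D'\log n}{n}\Big).$$

*Proof.* For the lower bound, take $u=w/4$ and use (4). If $r\le4$, the conditional mean of $\psi(z/4)$ is

$$\frac r2\tanh\frac r2-\frac{r^2}{16}\ \ge\ r^2\Big(\frac{\tanh2}{8}-\frac1{16}\Big)\ \ge\ \frac{r^2}{20},$$

and $|\psi(z/4)|\le3r/4$. If $r>4$, the conditional mean is

$$1-\frac{(1+r/4)^2}{1+e^r}\ge1-e^{-r/2}\ge0.8,$$

and the conditional second moment is at most $1+e^{-r}(1+r/4)^4\le2$.

Thus $\psi(z/4)$ has mean at least $\mathcal D/20$ and second moment at most $9\mathcal D$. By Chebyshev's inequality, with probability $0.97$ its sample mean is at least $\mathcal D/20-O(\sqrt{\mathcal D/n})\ge\mathcal D/40-O(1/n)$.

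For the upper bound, condition on all $Y^\nu$ and all unordered pairs. Then

$$u(\tilde X_A^\nu)-u(X_A^\nu)=\sigma_\nu\Delta_\nu(u),$$

where the $\Delta_\nu$ are fixed linear functionals and the $\sigma_\nu$ are independent signs. By (4), $\pi_\nu:=|\mathbb E\sigma_\nu|=\tanh(|z_\nu|/2)\le\min(|z_\nu|,1)$.

Clip $\Delta_\nu(u)$ to $[-1,1]$ and round it down to a multiple $v_\nu$ of $1/n$. Clipping the argument does not decrease $\psi$, so

$$\psi(\sigma_\nu\Delta_\nu(u))\le2\sigma_\nu v_\nu-v_\nu^2+4/n.$$

The vector $v$ is determined by the position of $u$ relative to $O(n^2)$ hyperplanes in dimension at most $D'$. It therefore takes $n^{O(D')}$ values. For each of them, Hoeffding's lemma gives

$$\mathbb E\exp\Big(\tfrac14\sum_\nu(2\sigma_\nu v_\nu-v_\nu^2)\Big)\le\exp\sum_\nu\Big(\frac{\pi_\nu|v_\nu|}2-\frac{v_\nu^2}8\Big)\le\exp\sum_\nu\frac{\pi_\nu^2}2.$$

A union bound gives $nS\le2\sum_\nu\pi_\nu^2+O(D'\log n)$ with probability $0.97$. Markov's inequality gives $\sum_\nu\pi_\nu^2\le34n\mathcal D$ with probability $0.97$. ∎

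*Ancestry.* Take $n=C D'\gamma^{-2}\log(D'/\gamma)$ with $C$ large. For a non-sink, Lemmas 2 and 4 give $S\ge\gamma^2/160-O(1/n)>\gamma^2/200$ with probability $0.9$. For a sink, Lemma 3, Markov's inequality and Lemma 4 give $S=O(D'\log n/n)<\gamma^2/200$ with probability $0.8$.

Break ties by vertex index. If every answer is correct, the search performs a deterministic sequence of at most $d^3$ tests, all on ancestral sets. Majority voting and a union bound over that sequence give the claimed probability, even when the batches are reused across tests.

With correct answers, the search for $j$ never deletes an ancestor of $j$. If a non-ancestor other than $j$ remains, the last such vertex in a topological order is a sink. So the search ends at exactly $j$ and its ancestors.

*Total variation.* Choose a topological order. Each prefix is ancestral and its last vertex is a sink. Apply Step 1 to each prefix, using $n'$ fresh samples. The fitted and true Gaussian conditionals are within total variation $O(\min(|e|,1)+\zeta)$. By (5) and the bound on $\zeta$, this has mean $O(\sqrt{D/n'})$.

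Coupling the variables one at a time bounds the expected joint distance by $O(d\sqrt{D/n'})$. Markov's inequality finishes the proof. ∎

### A.5 Proof of Theorem 4

Obtain a topological order from Theorem 3 and take $n$ fresh samples. Given its predecessors, $X_j$ follows a Gaussian linear model in their monomials, with variance at most $\kappa$. In any correctly specified regression, the estimated coefficient of $x^\alpha$ has a centered Gaussian error of conditional variance at most

$$\frac{\kappa}{\sum_\nu u(X^\nu)^2},\tag{6}$$

where $u$ is $x^\alpha$ minus its least-squares fit on the other regressors.

*Case 1.* Process the nonconstant monomials from largest to smallest. Subtract the terms already known, regress on $x^\alpha$ and all smaller monomials, and round the coefficient of $x^\alpha$ to a multiple of $\beta$.

Here $u$ has leading term $x^\alpha$. For $n\ge CD$, (1) and (VC) give $\sum_\nu u(X^\nu)^2\ge nt_0^{2K}/4$ for all such $u$ at once. By (6) and a union bound, all roundings are correct with probability $0.9$ once $n\ge C(D+\kappa^{K+1}\beta^{-2}\log(dD))$.

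*Case 2.* On $[-2B,2B]^d$, the gradient of the log-density has $\ell_1$ norm at most $(dB\kappa)^{O(1)}$. Tile space by cubes of side $\tau=(dB\kappa)^{-O(1)}$, small enough that the density varies by a factor of at most two on each cube meeting $[-B,B]^d$.

On such a cube, the orthonormal Legendre products of degree at most $K$ have monomial coefficients at most $(CB/\tau)^K$. So a polynomial $u$ of degree at most $K$ with some coefficient equal to one has normalized $L^2$ norm at least $D^{-1/2}(\tau/(CB))^K$ there.

By Carbery and Wright (2001), a polynomial of degree at most $K$ has absolute value at least $c_K$ times its normalized $L^2$ norm on half of any cube, in any dimension. Summing over cubes gives

$$\mathbb P\big(|u(X)|\ge(dB\kappa)^{-O(1)}\big)\ge1/8.$$

By (VC) and (6), $(dB\kappa/\beta)^{O(1)}$ samples estimate all coefficients to within $\beta/3$ with probability $0.9$. Thresholding at $\beta/2$ recovers the nonlinear monomials, and these determine the HDAG of a curved model. ∎

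### A.6 Proof of Theorem 5

*Part 1.* Let $X_1,\dots,X_{d-1}$ be sources and

$$X_d=g(X_1,\dots,X_{d-2})+\omega X_{d-1}^2+Z_d,\qquad\omega\in\{0,1\}.$$

The ancestor relation determines $\omega$. Give $g$ independent $N(0,M^2)$ coefficients on all $N=\binom{d-2+K}{K}$ monomials.

If $n\le N$, the design $\Phi$ has rank $n$ almost surely. Given the sources, the observations of $X_d$ are Gaussian with covariance $M^2\Phi\Phi^\top+I$, and $\omega$ shifts their mean by a vector that does not depend on $M$. As $M\to\infty$, the total variation between the two mixtures tends to zero, while the margin is one with probability tending to one.

*Part 2.* Let $p$ be the density with sources $X_1,X_3$ and $X_2=\beta X_1X_3+Z_2$. Let $p'$ exchange the roles of $X_1$ and $X_2$. The cubic terms cancel, so

$$\log\frac p{p'}=\frac{\beta^2}2x_3^2(x_2^2-x_1^2),\qquad \mathrm{KL}(p\,\|\,p')=\frac32\beta^4.$$

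Pinsker's inequality gives the bound.

*Part 3.* Let $p(x,y)$ be the density of $(Z_1,\beta Z_1^2+Z_2)$ with independent standard noise. Put $r=1/(5\beta)$. Let $q$ equal $p$ on $[-r,r]^2$ and the standard Gaussian density elsewhere. Both have mass $O(e^{-r^2/4})$ outside the square. So the normalization $\bar q$ of $q$ is within total variation $O(e^{-r^2/4})$ of $p$.

It remains to check that $\bar q$ is balanced, so that it is a valid law for the empty graph. We have $q\propto\exp(-(x^2+y^2)/2+\chi)$, where $\chi=\beta x^2y-\beta^2x^4/2$ on the square and $\chi=0$ outside. Thus $|\chi|\le x^2/4$. This gives (N1) with $a=2$, and bounds the conditional density of $x$ below by $ce^{-x^2}$.

Given $|x|>r$, the variable $y$ is standard Gaussian. Given $|x|\le r$, put $m=\beta x^2\le r/5$. The conditional density is proportional to $e^{-(y-m)^2/2}$ for $|y|\le r$ and to $e^{-y^2/2}\ge e^{-(y-m)^2}$ otherwise. Its normalizer is at most $2\sqrt{2\pi}$, so the density is at least $ce^{-(y-m)^2}$. These bounds give (N2) with $b=2$ and an absolute constant. ∎

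### A.7 Proof of Theorem 6

We reduce from 3-SAT. Take a formula with $m$ clauses. A literal $\ell$ has variable $k(\ell)$ and sign $s_\ell\in\{\pm1\}$. Put $\eta=2^{-m}$, and let $Q_c,\xi_c,G_k,\xi_{c\ell}$ be independent standard Gaussians. For each clause $c$ and literal $\ell\in c$, define

$$Y_c=Q_c^4+\xi_c,\qquad \Gamma=\sum_cY_c^2,\qquad V_{c\ell}=Q_c^2+\eta G_{k(\ell)}+\eta^2s_\ell\Gamma+\eta^3\xi_{c\ell}.$$

Let $P$ be the law of $(Q,Y,V)$. It can be sampled to any polynomial number of digits in polynomial time, with negligible error, from the formula alone.

**A satisfying assignment gives a nearby quadratic model.** For any assignment $\tau_k\in\{\pm1\}$, put $G'=G+\eta\Gamma\tau$. Then

$$V_{c\ell}=Q_c^2+\eta^2(s_\ell-\tau_{k(\ell)})\Gamma+\eta G'_{k(\ell)}+\eta^3\xi_{c\ell}.$$

Let $P_\tau$ be the law obtained by replacing $G'$ with an independent standard Gaussian vector. Since $\mathbb E\Gamma=O(m)$, we have $\mathrm{TV}(P,P_\tau)=O(m^{3/2}\eta)$. Under $P_\tau$, the equations of true literals do not involve $\Gamma$.

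If $\tau$ satisfies the formula, choose a true literal $\ell(c)$ in each clause. Replace $Q_c^4$ by $V_{c\ell(c)}^2$ in the equation for $Y_c$. This changes the law by $O(m\eta)$.

The result is a degree-two model in the order: the $Q_c$, the true literals, the $Y_c$, the false literals. It has margin $\eta^2$ and $\eta^{-6}$-Gaussian noise. Thus $d$ and $\log(\kappa/\beta)$ are $O(m)$. Polynomially many samples cannot distinguish this model from $P$. Run on $P$, the learner therefore returns, with probability at least $1/2$, a degree-two Gaussian model $P'$ with $\mathrm{TV}(P,P')\le2\epsilon_0$, for large $m$.

**A nearby quadratic model gives a satisfying assignment.** Below, $o(1)$ denotes a quantity tending to zero as $\epsilon_0\to0$ and $m\to\infty$, uniformly over formulas. Fix a topological order of $P'$. Under $P'$, each variable given its predecessors $\Pi$ is $N(g(\Pi),s^2)$, with $\deg g\le2$ and $s$ constant. By the triangle inequality,

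$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid\Pi),N(g(\Pi),s^2)\big)\le2\,\mathrm{TV}(P,P')=o(1).\tag{7}$$

The same holds with any $P_\tau$ in place of $P$. We establish three facts for small $\epsilon_0$ and large $m$.

*(i) $Q_c$ precedes $Y_c$ and every $V_{c\ell}$.* The law $P$ is invariant under $Q_c\mapsto-Q_c$, so the law of $Q_c$ given its predecessors is symmetric. By (7), $N(g,s^2)$ is on average $o(1)$-close to $N(-g,s^2)$, and hence to $N(0,s^2)$. The joint law of $Q_c$ and any predecessor is therefore $o(1)$-close to the product of its marginals.

This excludes $Y_c$, because $(Q_c,Y_c)$ has a fixed non-product law. It also excludes $V_{c\ell}$, because the event $|V_{c\ell}-Q_c^2|\le\sqrt\eta$ has probability $1-o(1)$ under $P$ and $o(1)$ under the product.

*(ii) The variables $V_{c\ell}$ preceding the last $Y$ include no opposite literals.* Let $Y_c$ be that last variable, and suppose $V_{c_1\ell}$ and $V_{c_2\bar\ell}$ precede it. By (i), so do $Q_{c_1}$ and $Q_{c_2}$. Now

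$$\frac{(V_{c_1\ell}-Q_{c_1}^2)-(V_{c_2\bar\ell}-Q_{c_2}^2)}{2s_\ell\eta^2}=\Gamma+\frac{\eta(\xi_{c_1\ell}-\xi_{c_2\bar\ell})}{2s_\ell}.$$

The predecessors thus determine $Y_c^2$ to within $\sqrt\eta$ with probability $1-o(1)$. This confines $Y_c$ to a set of length $O(\eta^{1/4})$. By (7), $s=O(\eta^{1/4})$, so $g(\Pi)$ has the sign of $Y_c$ with probability $1-o(1)$.

However, given $|Y_c|$ and all other observed variables, the odds of a positive sign are $\exp(2Q_c^4|Y_c|)$. These lie in $[1,e^2]$ on the event $|Q_c|,|Y_c|\le1$, which has a fixed positive probability. This is a contradiction.

*(iii) Every $Y_c$ is preceded by some $V_{c\ell}$ of the same clause.* Suppose not. By (ii), some assignment $\tau$ makes all literals preceding $Y_c$ true. Under $P_\tau$, the predecessors other than $Q_c$ are independent of $(Q_c,Y_c)$. Fixing their values in (7) gives a polynomial $q$ of degree at most two with

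$$\mathbb E\,\mathrm{TV}\big(N(Q_c^4,1),N(q(Q_c),s^2)\big)=o(1).$$

But $x^4-q(x)$ is a monic quartic, so Lemma 1 gives $|Q_c^4-q(Q_c)|\ge8^{-4}$ with probability at least $1/2$. On that event, the half-line ending at $q(Q_c)$ separates the two Gaussians by a fixed amount. This is a contradiction.

By (ii) and (iii), the literals preceding the last $Y$ are consistent and meet every clause. Reading them from the learned order and checking the resulting assignment puts 3-SAT in RP. ∎
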